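# Learning to Stay Fresh from Daily Crawls: The Minimax Regret Exponent of Every Concave Staleness Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Services that mirror online content must learn how often their sources change while deciding which ones to download. We show that the choice of staleness penalty determines how fast this can be done. In our model, sources change at arbitrary Poisson rates, crawls take place on a daily grid, and each crawl returns one bit. The harmonic penalty of Kolobov, Peres, Lu and Horvitz then has worst-case regret $(1/8+o(1))\,T/\ln T$ per unit of importance over $T$ days. The binary penalty does no better, yet the *sum* of the two has worst-case regret $\tilde\Theta(\sqrt T)$. More generally, we determine the regret exponent of every nondecreasing concave penalty in this model. It is below 1 only if the penalty grows logarithmically.

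## 1. Introduction

A search engine or virtual assistant keeps copies of many remote sources and can afford to refresh only some of them each day. To decide which, such a *tracker* needs a penalty for holding a copy that is $i$ changes out of date. The traditional choice is the binary penalty $B(i)=\mathbb 1_{i>0}$. Kolobov et al. (2019) proposed the harmonic penalty $H(i)=1+\frac12+\dots+\frac1i$ instead, because it is concave, easy to optimize, and never starves a source. They gave a learning algorithm that converges to the best policy in their class, and left the speed of convergence open.

The obstacle to fast convergence is *saturation*. A page that changes ten times a day and a page that changes a hundred times a day both look different at almost every daily crawl. The $O(\sqrt T)$ regret bound of Upadhyay et al. (2020) avoids this by assuming a known cap on change rates, and its constant is exponential in the cap. One might hope that no cap is needed. The harmonic penalty is nearly a logarithm, so scaling up a large change rate adds nearly the same cost to every schedule.

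We show that this cancellation falls just short, and we identify all concave penalties for which it suffices. Our tracker crawls on a daily grid under an average bandwidth constraint and receives no change notifications. Its regret is measured against the best schedule, in the worst case over all positive change rates. In this model we prove the following.

- **The harmonic penalty takes exponential time to learn.** Regret $(1/8+o(1))\,T/\ln T$ per unit of importance is always achievable. The constant $1/8$ cannot be improved, even for two sources. The lower bound also holds for $B$ and for $\ln(1+i)$.

- **Changing one term removes the obstacle.** The penalty $H+B$ charges 2 instead of 1 for the first missed change. It admits regret $\tilde O(\sqrt T)$, which is optimal up to logarithms. Every other mixture $H+\beta B$ has instances with regret $\Omega(T/\ln T)$.

- **One formula gives the regret exponent of every nondecreasing concave penalty.** Every exponent in $[1/2,1]$ occurs, and an exponent below 1 forces logarithmic growth.

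Learnability therefore singles out the growth rate that Kolobov et al. chose for other reasons, though not their exact penalty.

## 2. Problem formalization

**Sources.** The set $W$ has $n$ sources. Source $w$ has a known importance $\mu_w>0$ and changes according to a Poisson process with unknown rate $\Delta_w>0$. The processes are independent. We write $M=\sum_w\mu_w$. All copies are fresh at time 0.

**Crawls and observations.** Crawls happen at times $1,\dots,T-1$. We call the time unit a day, but it can be any fixed length. A crawl refreshes the copy and reveals only whether the source has changed since its previous crawl. This is the incomplete-observation case of Kolobov et al. (2019). The grid is our addition to their model, and Section 4.3 discusses its role.

**Bandwidth.** A *schedule* $\sigma$ is a set of at most $RT$ crawls, where $0<R<n$. The crawls of a source cut $[0,T]$ into *gaps*, including the first and last piece. A *policy* builds a schedule online from its observations and private randomness. It knows $T$.

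**Penalties.** A *penalty* is a nondecreasing concave function $C$ on $\{0,1,2,\dots\}$ with $C(0)=0<C(1)$. If $N_w(t)$ counts the uncrawled changes of $w$ at time $t$, a policy $\pi$ costs

$$J^\pi_{\vec\Delta}=\mathbb E\int_0^T\sum_{w\in W}\mu_w\,C(N_w(t))\,dt .$$

Let $J^*_{\vec\Delta}$ be the least cost of a fixed schedule chosen with knowledge of $\vec\Delta$.

**Problem 1.** *[Scheduling with unknown change rates]*

INPUT: *penalty $C$, importances $\vec\mu$, bandwidth $R$, horizon $T$.*

OUTPUT: *a policy whose worst-case regret is close to*

$$\mathfrak R_T(\vec\mu,R)=\inf_\pi\ \sup_{\vec\Delta\in(0,\infty)^W}\big(J^\pi_{\vec\Delta}-J^*_{\vec\Delta}\big).$$

The *regret exponent* $\alpha(C)$ is the infimum of those $\alpha\le1$ for which $\mathfrak R_T(\vec\mu,R)=O(T^\alpha)$ for every fixed $(\vec\mu,R)$. We set $\alpha(C)=1$ if there are none.

## 3. Choosing a learnable staleness penalty

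Define

$$c(x)=\mathbb E\,C(\mathrm{Poisson}(x)),\qquad G(x)=\int_0^1c(xs)\,ds .$$

A gap of length $a$ at a source of rate $u$ and unit importance costs $aG(ua)$. Let $f_u$ be the function on $(0,1]$ that equals $G(ua)$ at $1/a$ for each integer $a\ge1$ and is linear in between. Call a set of gaps *balanced* if their lengths differ by at most 1.

**Proposition 1.** *$G$ is smooth, $0<G'\le C(1)$, and each higher derivative of $G$ is bounded. The cost of any policy is the expectation, over the schedule $\sigma$ it produces, of*

$$J_{\vec\Delta}(\sigma)=\sum_w\mu_w\sum_{\text{gaps }a\text{ of }w}aG(\Delta_wa).\tag{1}$$

*The function $f_u$ is convex and nonincreasing. The cheapest split of $t$ days into $m$ gaps costs $t f_u(m/t)$ per unit of importance and is attained by balanced gaps.*

*Proof.* Full proofs of all propositions are in the Supplement. This one collects standard facts. It also shows that no adaptive policy costs less than $J^*_{\vec\Delta}$. ∎

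Let $\mathrm{Ein}(x)=\int_0^x\frac{1-e^{-s}}{s}ds$. Recall that $\mathrm{Ein}(x)=\ln x+\gamma+E_1(x)$, where $\gamma$ is Euler's constant and $E_1(x)\sim e^{-x}/x$.

For $H$ we have $c'(x)=(1-e^{-x})/x$, so $c=\mathrm{Ein}$. For $B$ we have $c(x)=1-e^{-x}$. These two functions add up to $(x\,\mathrm{Ein}(x))'$. Hence, for $x\ge1$,

$$
\begin{aligned}
G_H(x)&=\ln x+\gamma-1+\tfrac1x+O(e^{-x}),\\
G_B(x)&=1-\tfrac1x+O(e^{-x}),\\
G_{H+B}(x)&=\mathrm{Ein}(x)=\ln x+\gamma+O(e^{-x}).
\end{aligned}\tag{2}
$$

Substitute the first line into Equation 1. The terms in $\ln\Delta_w$ are the same for all schedules. The term $1/x$ contributes $\mu_w/\Delta_w$ *per gap*, so it acts as a fee on each crawl. For a saturated source, the tracker cannot measure this fee. The binary penalty has a rebate of the same size, and in $H+B$ the two cancel.

For example, take two pages of unit importance that change 8 and 40 times a day. One can be crawled daily and the other on alternate days. Over 14 weeks, the chance of ever finding either page unchanged is below 4%. Giving the daily slot to the wrong page costs about $0.05$ per day under $H$, and less than $0.00004$ under $H+B$.

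This suggests the following definition. Let $\eta(C)$ be the supremum of those $\epsilon>0$ for which, with some real $\kappa$ and $b$,

$$G(x)=\kappa\ln x+b+O(e^{-\epsilon x})\quad\text{as }x\to\infty.\tag{3}$$

Set $\eta(C)=0$ if there is no such $\epsilon$.

**Proposition 2.** *If $\eta(C)>0$, then $\kappa>0$ and $C(i)\sim\kappa\ln i$. For every $q\in(0,1]$ some penalty has $\eta(C)=q$, and $\eta(H+B)=1$.*

*Proof.* The derivative $G'$ cannot decay faster than $1/x^2$, which rules out $\kappa=0$. The examples come from thinning $H+B$. ∎

Our main result is that this one number determines the regret exponent.

**Proposition 3.** *For every penalty $C$,*

$$\alpha(C)=\max\{\tfrac12,\ 1-\eta(C)\}.$$

*Proof.* Proposition 6 gives "$\ge$". For $\eta(C)>0$, Proposition 8 gives "$\le$". For $\eta(C)=0$, the inequality "$\le$" holds by definition. ∎

The penalty $H+B$ is strictly increasing and concave. Since $H\le H+B\le2H$, it also assigns infinite long-run cost to starving a source.

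## 4. Lower bounds under unknown change rates

We use one family of instances. For even $n$ and $k\in\{1,2\}$, let $\mathcal I_{n,k}$ have

$$\mu_w=1\ \text{ for all }w,\qquad R=\frac n2\Big(\frac1k+\frac1{k+1}\Big).$$

This bandwidth suffices to crawl half the sources every $k$ days and the rest every $k+1$ days. Moving a source of rate $x$ from the first group to the second raises its daily cost by

$$d_k(x)=G((k+1)x)-G(kx).$$

Given $x,y>0$, consider two rate vectors. The first assigns $x$ to one half of $W$ and $y$ to the other, and the second swaps the halves. Let $\tau$ be the total variation distance between the two laws of the $nT$ bits "source $w$ changed during day $t$". Coupling the bits one at a time gives

$$\tau\le nT\,|e^{-x}-e^{-y}|.\tag{4}$$

**Proposition 4.** *On $\mathcal I_{n,k}$ with $T\ge12$, every policy has regret at least*

$$(1-\tau)\,n\Big[\frac T4\,|d_k(x)-d_k(y)|-3\big(d_k(x)+d_k(y)\big)\Big]$$

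*under one of the two rate vectors.*

*Proof.* By convexity, no schedule is good for both vectors. The two-point method of Le Cam (1973) turns this into a regret bound. ∎

### 4.1. Case of standard penalties

**Proposition 5.** *Fix an even $n$ and consider $\mathcal I_{n,1}$.*

*(a) For each of $H$, $B$ and $\ln(1+i)$, we have $\mathfrak R_T\ge(\frac18-o(1))\,MT/\ln T$.*

*(b) For $H+\beta B$ with $\beta\ge0$, we have $\mathfrak R_T\ge(\frac{|1-\beta|}8-o(1))\,MT/\ln T$.*

*(c) For $C(i)=i^p$ with $0<p\le1$, we have $\mathfrak R_T=\infty$ for all $T>12$.*

*Proof.* Take $y$ slightly above $\ln(nT)$ and let $x\to\infty$ in Proposition 4. ∎

Under $H$, then, the worst-case daily excess cost on $\mathcal I_{n,1}$ stays below $\varepsilon M$ only after $\exp((1-o(1))/(8\varepsilon))$ days.

A known cap $D$ on the rates only moves this exponential into the constant. Take $n=2$, $k=1$, $x=D$, $y=D-1$ and $T=\lfloor e^{D-1}/4\rfloor$ in Proposition 4. The regret under $H$ is $\Omega(T/D^2)$. So a bound $K(D)\sqrt T$ that holds for all $T$ requires $K(D)=\Omega(e^{D/2}/D^2)$.

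### 4.2. Case of a general penalty

**Proposition 6.** *Let $C$ be any penalty.*

*(a) On $\mathcal I_{2,1}$ we have $\mathfrak R_T=\Omega(\sqrt T)$.*

*(b) If $0<\epsilon\le1$ and $\mathfrak R_T=O(T^{1-\epsilon})$ on both $\mathcal I_{2,1}$ and $\mathcal I_{2,2}$, then Equation 3 holds with this $\epsilon$.*

*Proof.* For (b), low regret on $\mathcal I_{2,1}$ forces $G(2x)-G(x)$ to converge exponentially fast. This makes $G$ a logarithm plus a log-periodic function, up to an exponentially small error. The instance $\mathcal I_{2,2}$ supplies a second, incommensurable period, so the periodic part is constant. ∎

Combined with Proposition 8, this shows that two instances with two sources each determine the worst regret exponent over all instances.

### 4.3. Lower bounds under other timing constraints

Proposition 4 also holds if the policy and the benchmark may make at most $R$ crawls on each day, provided that $12$ divides $n$. The only change in the proof is to stagger the comparison schedule evenly over the days.

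The grid is not the cause of the exponential learning time either. A minimum delay between crawls of the same source is enough.

**Proposition 7.** *Let policies and the benchmark crawl at arbitrary real times, provided that successive crawls of a source are at least one day apart, with time 0 counted as a crawl. For $C=H$, $\vec\mu=(1,1)$ and $R=1$, the minimax regret is $\Omega(T/\ln^2T)$.*

*Proof.* The unmeasurable fee is still of order $1/\ln T$. The cost is now smooth in the crawl rate, so the loss is its square. ∎

Our lower bounds do not cover trackers that can recrawl a source after an arbitrarily short delay. In particular, they do not cover exact Poisson crawling.

## 5. Reinforcement learning at the optimal rate

Both of our algorithms ignore the part of the cost that no schedule can affect. Write $\ln^+x=\max\{\ln x,0\}$, and suppose that $G(x)-\kappa\ln^+x$ is bounded. This holds for $H$ with $\kappa=1$, and for every penalty with $\eta(C)>0$. Define

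$$g_u(a)=G(ua)-\kappa\ln^+u .$$

The *normalized cost* of a schedule is Equation 1 with $g_{\Delta_w}(a)$ in place of $G(\Delta_wa)$. The gaps of each source add up to $T$, so normalization does not change regret. Since $0\le\ln^+(ua)-\ln^+u\le\ln a$, there is a constant $K_C$ with

$$|g_u(a)|\le K_C(1+\ln a)\qquad\text{for all }u\ge0,\ a\ge1.\tag{5}$$

From now on, $\ell=\lceil\ln(nT)\rceil$.

**Penalties with $\eta(C)>0$.** Suppose that source $w$ has completed gaps $a_1,\dots,a_i$. Let $Y$ count those that contained a change, and put $\Lambda(u)=\sum_{j\le i}(1-e^{-ua_j})$. Let $\nu_a$ count the gaps of length $a$, and let $Z_a$ count those of length $a$ that contained no change.

Let $U_w$ be the set of rates $u\ge0$ that have passed the tests

$$\big|\sqrt{Z_a}-\sqrt{\nu_a}\,e^{-ua/2}\big|\le\ell\ \text{ for all }a,\qquad\big|\sqrt Y-\sqrt{\Lambda(u)}\big|\le\ell\tag{6}$$

after every crawl of $w$ so far. This is a closed interval that can only shrink. For a saturated source it may stay unbounded throughout.

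The constant $K_0$ below comes from Lemma 2 in the Supplement. It depends only on $C$, $n/R$ and $\mu_{\max}/\mu_{\min}$.

---

**Algorithm 1:** OPTIMISTICCRAWL, for penalties with $\eta(C)>0$

1. Set $L=\lceil\sqrt T\rceil$ and $T_0=L\ell^2$. If $nT_0>RT$, go to step 5.
2. Crawl every source on days $1,\dots,T_0$.
3. Let $N$ be the largest integer with $T_0+NL<T$ and $nT_0+N(RL+2n)\le RT$.
4. For each of $N$ consecutive epochs of $L$ days:
   - Set $\underline u_w=\min U_w$ and $\underline g_w(a)=\inf_{u\in U_w}g_u(a)$.
   - For each $w$, split the epoch into gaps $a$ with $a\sqrt{\min\{\underline u_w,1\}}\le K_0$, using at most $RL+2n$ gaps over all sources. Choose the splits to minimize $\sum_w\mu_w\sum_a a\,\underline g_w(a)$.
   - If some $U_w$ is empty or no such splits exist, go to step 5. Otherwise crawl at the end of each gap.
5. Make no further crawls.

---

Given the numbers $\underline g_w(a)$, the minimization is a knapsack-type dynamic program that runs in time polynomial in $n$ and $T$. For $H+B$, the function $u\mapsto g_u(a)$ increases on $[0,1]$ and decreases afterwards, so only the ends of $U_w$ need to be examined.

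**Proposition 8.** *Let $0<\epsilon<\eta(C)$ and $\epsilon\le1/2$. For all $T\ge2$ and all $\vec\Delta$, the regret of* OPTIMISTICCRAWL *is at most*

$$K\,M\,T^{1-\epsilon}\ln^3(nT),$$

*where $K$ depends only on $C$, $\epsilon$, $n/R$ and $\mu_{\max}/\mu_{\min}$. For $C=H+B$ one can take $\epsilon=1/2$.*

*Proof.* Equation 3 makes the normalized cost of a gap a Hölder function of the square root of the probability that the gap contains no change. So whatever the tracker cannot observe has little effect on the cost. Rarely changing sources have long gaps and need the second test in Equation 6. ∎

**The harmonic penalty.** Here the fees of saturated sources cannot be learned, and the tracker has to hedge against them. Let $f_\infty$ be the piecewise linear function with $f_\infty(1/a)=\ln a$. Let $Q$ be a continuous function whose derivative rises linearly from 0 to 1 across each segment $[\frac1{a+1},\frac1a]$.

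---

**Algorithm 2:** HEDGEDCRAWL, for $C=H$ and large $T$

1. Set $A=\ell^3$, $T_0=\lceil T/A\rceil$, $R'=R+2n/A$ and $\phi=1/\ln\big(T_0/(4\ell^{12})\big)$.
2. Crawl every source on days $1,\dots,T_0$. Let $Z_w$ count the crawls that found $w$ unchanged.
3. If $Z_w\ge\ell^{12}$, set $\hat f_w=f_{\hat\Delta_w}$ with $\hat\Delta_w=\ln(T_0/Z_w)$. Otherwise set $\hat f_w=f_\infty+\phi Q$.
4. Let $\hat\rho$ minimize $\sum_w\mu_w\hat f_w(\rho_w)$ over $\rho\in[1/A,1]^W$ with $\sum_w\rho_w\le R'$.
5. Let $T'$ be the largest integer with $T_0+T'<T$ and $nT_0+R'T'+n\le RT$. For each $w$, split the next $T'$ days into $\lceil\hat\rho_wT'\rceil$ balanced gaps. Crawl at the end of each gap, and then stop.

---

**Proposition 9.** *For $C=H$ and every fixed $(\vec\mu,R)$, the regret of* HEDGEDCRAWL *is at most $(\frac18+o(1))\,MT/\ln T$, uniformly in $\vec\Delta$.*

*Proof.* When the unknown fee could decide between two crawl periods, the term $\phi Q$ makes the algorithm mix them. The proportions equalize the two possible losses. ∎

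This matches Proposition 5(a), including the constant.

## 6. Related work

**Scheduling with known rates.** The benefit of even spacing goes back to Coffman et al. (1998) and Cho & Garcia-Molina (2003a). Kolobov et al. (2020) prove convexity in the crawl rate for general penalties. Proposition 1 is a discrete version of these facts. Azar et al. (2018) and Busa-Fekete et al. (2025) study binary freshness, including with crawls at fixed time slots.

**Learning change rates.** Cho & Garcia-Molina (2003b) and Avrachenkov et al. (2020) estimate rates from change bits. Saturation is a known difficulty for such estimators, and Kolobov et al. (2019) handle it by smoothing.

The closest work is Upadhyay et al. (2020). They observe that gaps growing faster than logarithmically can make a rate unidentifiable. Assuming known upper and lower bounds on the rates, they prove $O(\sqrt T)$ regret against the best Poisson policy, for the binary and harmonic objectives. Their constant contains a factor $e^{\Delta_{\max}n/R}$. Our benchmark and timing constraints differ from theirs. In our model, exponential dependence on $\Delta_{\max}$ is unavoidable for $H$, and no dependence on it is needed for $H+B$.

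Kolobov et al. (2020) obtain $O(T^{2/3})$ adversarial regret for general bounded costs. Their tracker observes the current cost when it crawls and can probe at arbitrary times. We know of no earlier result that classifies staleness penalties by learnability.

**Partial monitoring and minimax theory.** Bartók et al. (2014) classify finite partial monitoring games by regret. Lattimore (2022) characterizes the exponent for finitely many actions and infinitely many outcomes through an information ratio, and constructs games with every exponent in $[1/2,1]$. Proposition 3 finds the same range in a scheduling problem, with an explicit formula.

Several of our tools are borrowed. Reading a rate off a Hellinger modulus of continuity follows Donoho & Liu (1991). Optimism is standard in bandit algorithms (Auer et al., 2002). The hedge in Algorithm 2 is in the spirit of Manski's (2007) fractional minimax-regret rules.

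## 7. Conclusion

With one bit per crawl on a daily grid, a concave staleness penalty can be learned at a polynomial rate, uniformly over change rates, exactly when its averaged cost $G$ is exponentially close to $\kappa\ln x+b$. The harmonic penalty misses this condition by a term $1/x$, and adding the binary penalty cancels that term.

Three questions remain open. We have not optimized the logarithmic factors or the constant in Proposition 8. For the timing constraints of Section 4.3 we proved lower bounds only. We also have not treated sources with change notifications.

# SUPPLEMENT

## 8. Proofs

**PROOF OF PROPOSITION 1.** Let $\nabla C(i)=C(i+1)-C(i)$, which lies in $[0,C(1)]$. Differentiating the Poisson series gives $c^{(j)}(x)=\mathbb E\,\nabla^jC(\mathrm{Poisson}(x))$. Thus $0<c'\le C(1)$ and $|c^{(j)}|\le2^{j-1}C(1)$ for $j\ge1$. The same bounds hold for $G^{(j)}(x)=\int_0^1s^jc^{(j)}(xs)\,ds$.

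Fix $w$ and times $s\le t$. The event that the latest crawl of $w$ up to time $t$ was at time $s$ is determined by the changes of $w$ in $[0,s]$, the other sources, and the policy's randomness. It is therefore independent of the changes of $w$ in $(s,t]$. Conditionally on this event, $C(N_w(t))$ has mean $c(\Delta_w(t-s))$. Integrating over $t$ gives Equation 1.

The function $a\mapsto aG(ua)=\int_0^ac(us)\,ds$ is convex. So is its linear interpolation $F$ between the positive integers. By Jensen's inequality, $m$ gaps of total length $t$ cost at least $mF(t/m)$, with equality for balanced gaps.

Now $F$ is the maximum of its affine pieces, and a piece $p+qa$ of $F$ becomes the piece $p\rho+q$ of $\rho F(1/\rho)$. Hence $\rho F(1/\rho)$ is convex and equals $f_u(\rho)$. It is nonincreasing because $G$ is increasing. ∎

**PROOF OF PROPOSITION 2.** The function $x^2G'(x)=\int_0^xs\,c'(s)\,ds$ is increasing. So for $x\ge1$ we have $G'(x)\ge G'(1)/x^2$, and therefore

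$$G(2x)-G(x)\ge\frac{G'(1)}{2x}.$$

By Equation 3 the left side is $\kappa\ln2+O(e^{-\epsilon x})$. This forces $\kappa>0$.

Extend $C$ linearly between integers. Jensen's inequality gives $G(x)\le c(x)\le C(x)$. For fixed $\delta\in(0,1)$, the law of large numbers gives

$$G(x)\ge(1-\delta)\,c(\delta x)\ge(1-\delta-o(1))\,C(\delta x/2).$$

Since $G(x)\sim\kappa\ln x$ and $\delta$ is arbitrary, $C(i)\sim\kappa\ln i$.

For $q\in(0,1]$, let $C_q(i)=\mathbb E\,(H+B)(\mathrm{Binomial}(i,q))$. Its increments are $q\,\mathbb E\,\nabla(H+B)(\mathrm{Binomial}(i,q))$. They are positive and nonincreasing, so $C_q$ is a penalty. By Poisson thinning, its averaged cost is

$$\mathrm{Ein}(qx)=\ln x+\ln q+\gamma+E_1(qx).$$

Thus $\eta(C_q)=q$. Finally, $C_1=H+B$. ∎

**PROOF OF PROPOSITION 4.** By symmetry, assume $d_k(x)\ge d_k(y)$. Write $J_1,J_2$ for Equation 1 under the two rate vectors, and $J_1^*,J_2^*$ for their minima.

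Crawling the sources of rate $x$ every $k$ days and the others every $k+1$ days is feasible. Since $G$ is increasing, a shorter first or last gap can only lower the cost. So

$$J_1^*+J_2^*\le nT\big[G(kx)+G((k+1)y)\big].$$

Now let $\sigma$ be any schedule, with $m_w$ gaps for source $w$. Then $\sum_wm_w\le RT+n$. Each source has rate $x$ in one vector and $y$ in the other, so Proposition 1 gives

$$J_1(\sigma)+J_2(\sigma)\ge T\sum_w(f_x+f_y)\Big(\frac{m_w}T\Big)\ge nT\,(f_x+f_y)\Big(\frac Rn+\frac1T\Big).$$

The point $R/n$ is the midpoint of $[\frac1{k+1},\frac1k]$. For $T\ge12$, the point $R/n+1/T$ lies in the same segment. On this segment $f_u$ has slope $-k(k+1)d_k(u)\ge-6d_k(u)$. Subtracting the two displays,

$$\big(J_1(\sigma)-J_1^*\big)+\big(J_2(\sigma)-J_2^*\big)\ge\frac{nT}2\big(d_k(x)-d_k(y)\big)-6n\big(d_k(x)+d_k(y)\big)=:\Gamma .$$

There is nothing to prove if $\Gamma\le0$. Otherwise, let $P_1,P_2$ be the laws of the policy's schedule under the two vectors. The schedule is a function of the daily bits and of independent randomness, so $\sum_\sigma\min\{P_1(\sigma),P_2(\sigma)\}\ge1-\tau$. Both differences on the left of the last display are nonnegative. The two regrets therefore sum to at least $(1-\tau)\Gamma$, and one of them is at least half of that. ∎

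**PROOF OF PROPOSITION 5.** Let $y=\ln(nT\ln T)$. By Equation 4, $\tau\le1/\ln T$ for all $x\ge y$. If $d_1$ has a finite limit $d_1(\infty)$, letting $x\to\infty$ in Proposition 4 gives

$$\mathfrak R_T\ge(1-o(1))\,\frac{MT}4\,|d_1(\infty)-d_1(y)|-O(1).$$

By Equation 2, $|d_1(\infty)-d_1(y)|$ equals $\frac{|1-\beta|}{2y}+O(e^{-y})$ for $H+\beta B$, and $\frac1{2y}+O(e^{-y})$ for $B$. Since $y\sim\ln T$, this proves (b) and the first two cases of (a).

The difference $H(i)-\ln(1+i)$ increases to $\gamma$, and hence so does the difference of the corresponding functions $G$. So the function $d_1$ of $\ln(1+i)$ is at most that of $H$ and has the same limit $\ln2$. This completes (a).

For (c), $G$ grows like $x^p$, so $d_1(x)=G(2x)-G(x)$ is unbounded. When $T>12$ we have $T/4>3$ and $\tau\le1/\ln T<1$. The bound in Proposition 4 is then unbounded over $x\ge y$. ∎

**PROOF OF PROPOSITION 6.** (a) We have $d_1(0)=0<d_1(1)$, so $d_1'(x)\ne0$ for some $x>0$. Fix this $x$ and let $y=x+\delta/\sqrt T$. Each daily bit contributes $O(\delta^2/T)$ to the Kullback–Leibler divergence between the two laws. By Pinsker's inequality, $\tau\le1/2$ for a small enough constant $\delta>0$. Since $|d_1(x)-d_1(y)|=\Theta(1/\sqrt T)$, Proposition 4 gives regret $\Omega(\sqrt T)$.

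(b) Fix $k\in\{1,2\}$. For large $z$, put $T=\lfloor e^z/4\rfloor$. If $x,y\ge z$, then $\tau\le1/2$ by Equation 4. Proposition 4 and the hypothesis give, for some constant $K$,

$$\frac T4\,|d_k(x)-d_k(y)|\le KT^{1-\epsilon}+3\big(d_k(x)+d_k(y)\big)\qquad\text{for all }x,y\ge z.$$

Apply this first with one fixed $z$ for which $T>12$, and with $y=z$. It shows that $d_k$ is bounded. The inequality then shows that the oscillation of $d_k$ on $[z,\infty)$ is $O(T^{-\epsilon})=O(e^{-\epsilon z})$. So there are constants $D_1,D_2$ with

$$d_k(x)=D_k+O(e^{-\epsilon x}),\qquad k=1,2 .$$

Put $\kappa=D_1/\ln2$ and $r(x)=G(x)-\kappa\ln x$. Then $r(2x)-r(x)=O(e^{-\epsilon x})$. By telescoping, $p(x)=\lim_{j\to\infty}r(2^jx)$ exists locally uniformly on $(0,\infty)$, and

$$r(x)=p(x)+O(e^{-\epsilon x}).$$

The function $p$ is continuous and satisfies $p(2x)=p(x)$, so it is bounded.

The case $k=2$ gives $p(3x)-p(2x)=D_2-\kappa\ln(3/2)$ for every $x$. This constant must be zero, since otherwise $p$ would be unbounded along the powers of $3/2$. Thus $s\mapsto p(e^s)$ is continuous with periods $\ln2$ and $\ln3$. Their ratio is irrational, so $p$ is constant. This is Equation 3. ∎

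**PROOF OF PROPOSITION 7.** Equation 1 remains valid, by the strong Markov property at the latest crawl of each source. Let $\tilde f_u(\rho)=G(u/\rho)$. As in Proposition 1, this function is convex and decreasing, and $m$ gaps of total length $T$ cost at least $T\tilde f_u(m/T)$.

Take $y=\ln(4T)$ and $x=2y$, and consider the rate vectors $(x,y)$ and $(y,x)$. Every schedule has at most $T+2$ gaps, so

$$J_1(\sigma)+J_2(\sigma)\ge2T\,(\tilde f_x+\tilde f_y)\big(\tfrac12+\tfrac1T\big).$$

Let $s=1/(16y)$. Crawling periodically at rates $\frac12\pm s$ is feasible, so

$$J_1^*+J_2^*\le2T\big[\tilde f_x(\tfrac12+s)+\tilde f_y(\tfrac12-s)\big].$$

For $u\ge y$ and $\rho\le1$, Equation 2 gives $\tilde f_u(\rho)=\ln u+\gamma-1-\ln\rho+\rho/u+O(1/T)$. The difference between the two right-hand sides is therefore

$$2T\Big[\ln(1-4s^2)+\frac s{2y}\Big]-O(1)=(1+o(1))\frac T{32y^2}.$$

Fix the policy's randomness, and let $\sigma$ be the schedule it produces when every crawl reports a change. This schedule has at most $T$ crawls, and each ends a gap of length at least 1. So under either rate vector, $\sigma$ is realized with probability at least $1-Te^{-y}=3/4$. The two regrets therefore sum to $\Omega(T/\ln^2T)$. ∎

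**PROOF OF PROPOSITION 8.** Constants in this proof depend only on $C$, $\epsilon$, $n/R$ and $\mu_{\max}/\mu_{\min}$. We first prove three lemmas.

**Lemma 1.** *For each integer $a\ge1$ there is a constant $K_a$ such that, for all $u,v\ge0$,*

$$|g_u(a)-g_v(a)|\le K_a\,\big|e^{-ua/2}-e^{-va/2}\big|^{2\epsilon}.$$

*Proof.* Let $r(x)=G(x)-\kappa\ln x-b$. We use the Landau–Kolmogorov inequality on a half-line (Schoenberg & Cavaretta, 1970). It states that for each $j\ge2$ there is a constant $A_j$ such that, in the supremum norm on any half-line,

$$\|r'\|\le A_j\|r\|^{1-1/j}\|r^{(j)}\|^{1/j}.$$

By Proposition 1, $r^{(j)}$ is bounded on $[1,\infty)$. Choose $\epsilon'\in(\epsilon,\eta(C))$ and $j$ with $\epsilon'(1-1/j)\ge\epsilon$. Applying the inequality on $[x,\infty)$ gives $r'(x)=O(e^{-\epsilon x})$ for $x\ge1$.

The function $u\mapsto g_u(a)$ is continuous. Its derivative is $ar'(ua)$ for $u>1$ and lies in $[0,aC(1)]$ for $u<1$. For fixed $a$, the derivative is thus $O(e^{-\epsilon ua})$ throughout. Integrating gives $|g_u(a)-g_v(a)|\le K_a|e^{-\epsilon ua}-e^{-\epsilon va}|$. To finish, use $|s^p-t^p|\le|s-t|^p$ with $p=2\epsilon\le1$. ∎

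**Lemma 2.** *There is a constant $K_0$, depending only on $C$, $n/R$ and $\mu_{\max}/\mu_{\min}$, with the following property. For $T\ge2n/R$ and every $\vec\Delta$, some optimal schedule has $a\sqrt{\min\{\Delta_w,1\}}\le K_0$ for every gap $a$ of every source $w$.*

*Proof.* The function $G(x)-G(2x/3)$ is continuous and positive for $x>0$. It has a positive derivative at 0 and tends to $\kappa\ln(3/2)>0$. So it is at least $c_1\min\{x,1\}$ for some $c_1>0$.

Take an optimal schedule in which each source has balanced gaps, and let $s=\lceil n/R\rceil$. Suppose that $w$ has a gap $a>s$. Splitting it into $\lfloor a/2\rfloor$ and $\lceil a/2\rceil$, both at most $2a/3$, saves at least

$$c_1\mu_w\,a\min\{\Delta_wa,1\}>0.$$

By optimality, the schedule must already use all $\lfloor RT\rfloor$ crawls, so it has at least $RT$ gaps. Some source $v$ then has at least $RT/n\ge2$ gaps. They are balanced, so each has length at most $s$, and hence $v\ne w$.

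Merging two adjacent gaps of $v$ frees one crawl. By Equation 5, this costs at most $4sK_C(1+\ln(2s))\,\mu_v$. Optimality now gives $a\min\{\Delta_wa,1\}\le K'$ for a constant $K'$. Hence every gap of $w$ is at most $\max\{s,K',\sqrt{K'/\Delta_w}\}$. ∎

**Lemma 3.** *Let $X_1,\dots,X_T$ be adapted $\{0,1\}$-valued variables. Let $S_i$ be their partial sums, and let $P_i$ be the partial sums of their conditional means given the past. With probability at least $1-2Te^{-\ell^2/8}$, we have $|\sqrt{S_i}-\sqrt{P_i}|\le\ell$ for all $i$.*

*Proof.* We use the inequality of Freedman (1975) for a martingale that starts at 0 and has increments bounded by 1. It states that, with probability at most $2\exp(-x^2/(2(v+x)))$, there is a time at which the martingale's absolute value is at least $x$ and its predictable variation is at most $v$. The martingale $S_i-P_i$ has predictable variation at most $P_i$.

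Suppose $|\sqrt{S_i}-\sqrt{P_i}|>\ell$, and let $v=\max\{1,\lceil P_i\rceil\}$. Then

$$|S_i-P_i|\ge\ell\max\{\ell,\sqrt{P_i}\}\ge x_v:=\ell\max\{\ell,\sqrt{v/2}\}.$$

Moreover, $x_v^2/(2(v+x_v))\ge\min\{x_v^2/(4v),\,x_v/4\}\ge\ell^2/8$. A union bound over $v=1,\dots,T$ completes the proof. ∎

*Reductions.* By Equation 5, every schedule has regret $O(MT\ln T)$. This proves the proposition when $T$ is below any given constant. It also proves it when $nT_0>RT$, because then $T=O(\sqrt T\ell^2)$. So assume that $T$ is large and that step 2 is executed.

Step 3 ensures that the algorithm makes at most $RT$ crawls. We have $N\le L$, and the maximality of $N$ gives

$$T-NL=O(\sqrt T\,\ell^2).\tag{7}$$

Apply Lemma 3 to each test in Equation 6, with $u=\Delta_w$. There are at most $n(L+1)$ nontrivial tests. For $T$ above an absolute constant, it follows that with probability at least $1-1/T$ we have $\Delta_w\in U_w$ for all $w$ at all times. The complementary event adds $O(M\ln T)$ to the regret. We assume from now on that it does not occur.

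*Optimism.* Let the schedule from Lemma 2 have $m_w$ gaps for source $w$ and normalized cost $\tilde J^*$. Split an epoch into $m'_w=\lceil m_wL/T\rceil$ balanced gaps for each $w$. This uses at most $RL+2n$ gaps. Each has length at most $\lceil T/m_w\rceil$, which is at most the longest gap of $w$ in the optimal schedule. Since $\underline u_w\le\Delta_w$, these splits are feasible in step 4.

By Proposition 1 and $m_w'/L\ge m_w/T$, their normalized cost is at most $(L/T)\tilde J^*$. Also $\underline g_w\le g_{\Delta_w}$. So the minimum found in step 4 is at most $(L/T)\tilde J^*$.

The true normalized cost of the epoch exceeds that minimum by $\mu_w$ times the *error*

$$a\big(g_{\Delta_w}(a)-\underline g_w(a)\big)$$

for each chosen gap $a$ of each source $w$.

By Equations 5 and 7, the normalized cost outside the epochs is $O(M\sqrt T\ell^3)$, and so is $(1-NL/T)|\tilde J^*|$. It remains to show that the errors of each source sum to $O(T^{1-\epsilon}\ell^3)$.

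After step 2, the first test in Equation 6 with $a=1$ gives $|e^{-u/2}-e^{-\Delta_w/2}|\le2/\sqrt L$ for all $u\in U_w$. For large $T$, this means that $U_w\subseteq[1/4,\infty)$ if $\Delta_w\ge1/2$, and $U_w\subseteq[0,1]$ otherwise.

*Sources with $\Delta_w\ge1/2$.* Every chosen gap has $a\le2K_0$. By Lemma 1 and Equation 6, its error is

$$O\big(\min\{1,\,2\ell/\sqrt{\nu_a}\}^{2\epsilon}\big),$$

where $\nu_a$ is taken at the start of its epoch. An epoch contains at most $L$ gaps of $w$. So if the $i$-th gap of length $a$ lies in an epoch and $i>2L$, it was chosen when $\nu_a\ge i/2$. Summing over $i\le T$ and $a\le2K_0$ gives total error $O(L+\ell\,T^{1-\epsilon})$.

*Sources with $\Delta_w<1/2$.* Write $U_w=[\underline u,\overline u]$ and $\delta=\sqrt{\overline u}-\sqrt{\underline u}$.

Suppose that the completed gaps have total length $t$ and all satisfy $a\overline u\le D$. On $(0,\overline u]$ we then have $\Lambda(u)\le ut$ and $\Lambda'(u)\ge e^{-D}t$. Hence $(\sqrt\Lambda)'\ge e^{-D}\sqrt t\,(\sqrt u)'$. By Equation 6, $\sqrt\Lambda$ varies by at most $2\ell$ on $U_w$, so

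$$\delta\le2e^D\ell/\sqrt t.\tag{8}$$

Right after step 2 we can take $D=1$, which gives $\delta\le2e/\sqrt L$. This bound persists because $U_w$ only shrinks. Every gap chosen later has $a\le L$ and $a\sqrt{\underline u}\le K_0$. Therefore

$$a\overline u\le2a\underline u+2a\delta^2\le2K_0+8e^2 .$$

This also persists, since $\overline u$ never increases. So Equation 8 always holds with $D=2K_0+8e^2$.

At the start of epoch $j$ we have $t\ge jL$, and hence $\delta=O(\ell/\sqrt{jL})$. On $[0,1]$ we have $g_u(a)=G(ua)$. The error per day in epoch $j$ is thus at most

$$C(1)\,a(\overline u-\underline u)=C(1)\,a\delta\big(2\sqrt{\underline u}+\delta\big)\le C(1)\big(2K_0\delta+L\delta^2\big)=O\Big(\frac\ell{\sqrt{jL}}+\frac{\ell^2}j\Big).$$

Multiplying by $L$ and summing over $j\le N\le L$ gives $O(\sqrt T\ell^3)$. Since $\epsilon\le1/2$, both cases are within the required bound.

Finally, $\eta(H+B)=1$, so $\epsilon=1/2$ is allowed for $H+B$. ∎

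**PROOF OF PROPOSITION 9.** Constants here may depend on $\vec\mu$ and $R$, but not on $\vec\Delta$. We have $\phi=(1+o(1))/\ln T$. Take $T$ large enough that $0<\phi\le1/2$.

By Lemma 3, with probability at least $1-1/T$,

$$\big|\sqrt{Z_w}-\sqrt{T_0}\,e^{-\Delta_w/2}\big|\le\ell\quad\text{for all }w.\tag{9}$$

By Equation 5, the complementary event contributes $O(\ln T)$ to the regret. We assume Equation 9 from now on.

*Convexity.* On $[\frac1{a+1},\frac1a]$, the slope of $f_\infty$ is $-a(a+1)\ln(1+1/a)$, which lies strictly between $-a-\frac12$ and $-a$. So at each breakpoint the slope of $f_\infty$ rises by more than $1/2$, while that of $\phi Q$ falls by $\phi$. Hence every $\hat f_w$ is convex.

The problem in step 4 is strictly feasible. So there is $\lambda\ge0$ with $\lambda(\sum_w\hat\rho_w-R')=0$ such that each $\hat\rho_w$ minimizes $\hat f_w(\rho)+\lambda\rho/\mu_w$ on $[1/A,1]$. We claim that, for all $\rho\in[1/A,1]$,

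$$f_{\Delta_w}(\hat\rho_w)+\frac{\lambda\hat\rho_w}{\mu_w}\le f_{\Delta_w}(\rho)+\frac{\lambda\rho}{\mu_w}+\frac\phi8+O(\ell^{-2}).\tag{10}$$

*Sources with $Z_w\ge\ell^{12}$.* Dividing Equation 9 by $\sqrt{Z_w}$ gives $|1-e^{(\hat\Delta_w-\Delta_w)/2}|\le\ell^{-5}$. So $|\hat\Delta_w-\Delta_w|=O(\ell^{-5})$. Since $G'\le1$, on $[1/A,1]$ we have

$$|\hat f_w-f_{\Delta_w}|\le A\,|\hat\Delta_w-\Delta_w|=O(\ell^{-2}).$$

This implies Equation 10.

*Sources with $Z_w<\ell^{12}$.* Equation 9 gives $e^{-\Delta_w}\le4\ell^{12}/T_0$, so $\theta:=1/\Delta_w\le\phi$. By Equation 2,

$$f_{\Delta_w}(\rho)=\ln\Delta_w+\gamma-1+f_\infty(\rho)+\theta\rho+O(\ell^{15}/T).$$

Let $h(\rho)=f_\infty(\rho)+\lambda\rho/\mu_w$. We know that $\hat\rho_w$ minimizes $h+\phi Q$. It suffices to show that it minimizes the convex function $h(\rho)+\theta\rho$ to within $\phi/8$.

Suppose first that $\hat\rho_w=1/a$ for an integer $a$. The derivative $Q'$ is 0 just to the right of this point and 1 just to the left. So, on whichever sides lie in $[1/A,1]$, the slope of $h$ is at least 0 on the right and at most $-\phi$ on the left. Since $0\le\theta\le\phi$, the point $\hat\rho_w$ minimizes $h(\rho)+\theta\rho$ exactly.

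Otherwise $\hat\rho_w$ lies a fraction $p\in(0,1)$ of the way along a segment, measured from its left end. The segment has length at most $1/2$. By stationarity, $h$ has slope $-\phi p$ on it, so the slope of $h(\rho)+\theta\rho$ lies in $[-\phi p,\ \phi(1-p)]$.

Slopes on adjacent segments differ from this by more than $1/2$. The minimum of $h(\rho)+\theta\rho$ is therefore attained at an end of the segment. Moving from $\hat\rho_w$ to the left end gains at most $\phi(1-p)\cdot p/2$. Moving to the right end gains at most $\phi p\cdot(1-p)/2$. Both are at most $\phi/8$, which proves Equation 10.

*Summing up.* Let an optimal schedule have $m_w$ gaps for source $w$, and put $\rho_w=\max\{m_w/T,1/A\}$. Then $\sum_w\rho_w\le R+n/T+n/A\le R'$. By Proposition 1, $\sum_w\mu_wf_{\Delta_w}(\rho_w)\le J^*_{\vec\Delta}/T$.

Apply Equation 10 with $\rho=\rho_w$, multiply by $\mu_w$, and sum over $w$. Since $\lambda\sum_w(\rho_w-\hat\rho_w)\le0$,

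$$\sum_w\mu_wf_{\Delta_w}(\hat\rho_w)\le\frac{J^*_{\vec\Delta}}T+M\Big(\frac\phi8+O(\ell^{-2})\Big).$$

Step 5 respects the bandwidth, and by Proposition 1 its $T'$ days cost at most $T'$ times the left side. Also $T-T'=O(T/\ell^3)$. By Equation 5, the remaining days contribute $O(T/\ell^2)$ in absolute value to the algorithm's normalized cost. The same bound holds for the corresponding fraction $1-T'/T$ of the optimal normalized cost. The regret is therefore at most

$$\frac{MT\phi}8+O\Big(\frac T{\ell^2}\Big)=\Big(\frac18+o(1)\Big)\frac{MT}{\ln T}.\qquad∎$$
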